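# Strong Convergence Theorems for Browder–Petryshyn Pseudocontractions in Banach Spaces without Smoothness Constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be a Lipschitz self-mapping of a closed convex subset $C$ of a Banach space, satisfying $\|Tx-Ty\|^2\le\|x-y\|^2+\tau\|(I-T)x-(I-T)y\|^2$ with $\tau\le1$. Assume that $C$ is bounded or that $T$ has a fixed point. Although $I-T$ need not be accretive, we construct an explicit iteration whose residual after $N$ evaluations of $T$ is at most $N^{-1+o(1)}$ in every Banach space. The exponent is optimal. In every uniformly smooth space the iteration converges strongly to a fixed point. We also show that $T$ has the same fixed points as a nonexpansive mapping in a larger space with the same local geometry. Combined with a recent theorem on nonexpansive mappings, this gives fixed points in all superreflexive spaces. If the inequality is required only for fixed points $y$, and continuity is not assumed, a geometric restriction is unavoidable: in $L_p[0,1]$ the threshold in $\tau$ for a guaranteed deterministic rate is $p-1$ when $1<p\le2$, and $0$ when $2<p<\infty$. Applications to generalized split feasibility and common fixed point problems are given.

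**Keywords:** strong convergence; strict pseudocontraction; superreflexive space; sunny nonexpansive retraction; generalized split feasibility problem

**MSC:** 47H09; 47H10; 47J25; 46B08

## 1. Introduction

Let $A:E_1\to E_2$ be a bounded linear operator. The split feasibility problem of Censor and Elfving [1] asks for a point of a given convex set whose image under $A$ lies in a second convex set. Takahashi, Xu and Yao [2] described the two sets by a maximal monotone operator $B$ and a mapping $T$ with fixed point set $F(T)$:

$$(GSFP)\qquad\text{Find } b^*\in E_1\text{ such that } 0\in Bb^*\text{ and } Ab^*\in F(T).$$

Zi, Ma and Du [3] gave a strongly convergent algorithm for (GSFP) in a Banach space formulation. Their mapping satisfies

$$\|Tx-q\|^2\le\|x-q\|^2+\tau\|x-Tx\|^2\qquad(q\in F(T)),\tag{1}$$

and their spaces satisfy

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2k^2\|y\|^2,\qquad k\le1/\sqrt2.\tag{2}$$

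Adding (2) for $y$ and $-y$ gives one half of the parallelogram law, and a change of variables gives the other half. So these spaces are Hilbert spaces. Chidume [4] raised this objection to an earlier use of such a smoothness condition.

Condition (2) serves to turn an inequality between norms into a monotonicity property of $I-T$. The same difficulty arises for the classical inequality of Browder and Petryshyn [5],

$$\|Tx-Ty\|^2\le\|x-y\|^2+\tau\|(I-T)x-(I-T)y\|^2.\tag{3}$$

In a Hilbert space, (3) with $\tau<1$ makes an average of $I$ and $T$ nonexpansive. This fails in Banach spaces; see [6, Remark 4.1] and Example 1 below. The established Banach space theory therefore replaces (3) by conditions which assume that $I-T$ is accretive (see, e.g., [7–9]).

In this paper we work with (3) itself. For Lipschitz self-mappings of closed convex sets, no relation between $\tau\in[0,1]$ and the space is needed. When the domain is bounded or a fixed point exists, we obtain:

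- an explicit iteration with residual $N^{-1+o(1)}$ in every Banach space (Theorem 1);
- a reduction to nonexpansive mappings, which together with [10] shows that $F(T)$ is a nonempty nonexpansive retract in every superreflexive space (Theorems 2 and 3);
- strong convergence of the iteration in every uniformly smooth space (Theorem 4).

We also prove that $F(T)$ is convex and $I-T$ is demiclosed at zero in every uniformly convex space (Theorem 5). The one-point condition (1) behaves differently, and Theorem 6 finds its threshold in $L_p$ and in vector-valued $L_2$ spaces. Section 4 returns to (GSFP).

## 2. Preliminaries

All spaces are real. We write $J$ for the normalized duality mapping and fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

A Banach space $X$ is *finitely representable* in $E$ if its finite-dimensional subspaces embed almost isometrically in $E$. The space $E$ is *superreflexive* if every such $X$ is reflexive. Uniformly convex spaces and uniformly smooth spaces are uniformly nonsquare, and uniformly nonsquare spaces are superreflexive. Each of these properties passes from $E$ to $X$. We put

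$$c(E)=\inf_{x\in E,\ y\ne0}\frac{\|x+y\|^2+\|x-y\|^2-2\|x\|^2}{2\|y\|^2}\in[0,1].$$

It is known that $c(L_p)=p-1$ for $1<p\le2$ [11].

**Definition 1.** Let $C$ be a nonempty closed convex subset of $E$. A mapping $T:C\to C$ is called

- (i) a *norm-pseudocontraction* if (3) holds with $\tau=1$ for all $x,y\in C$;
- (ii) a *$\tau$-strict pseudocontraction*, where $0\le\tau<1$, if (3) holds for all $x,y\in C$;
- (iii) a *$\tau$-quasi-strict pseudocontraction*, where $0\le\tau<1$, if $F(T)\ne\emptyset$ and (1) holds for all $x\in C$.

We say that $I-T$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $Ty=y$.

In case (ii) we have $\|Tx-Ty\|\le\|x-y\|+\sqrt\tau\,(\|x-y\|+\|Tx-Ty\|)$. Hence every $\tau$-strict pseudocontraction is a norm-pseudocontraction with Lipschitz constant at most $(1+\sqrt\tau)/(1-\sqrt\tau)$.

**Lemma 1** (see [10,12]). *Every nonexpansive self-mapping of a nonempty bounded closed convex subset of a reflexive Banach space has a fixed point.*

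For uniformly nonsquare spaces this is the theorem of [12]. The general statement is Theorem 1 of the recent preprint [10]. Our results for uniformly convex or uniformly smooth spaces need only [12].

**Lemma 2** (see [13]). *Let $K$ be a closed convex subset of a reflexive space, and let $S:K\to K$ be nonexpansive with $F(S)\neq\emptyset$. If $S$ has a fixed point in every nonempty bounded closed convex invariant set, then $F(S)$ is a nonexpansive retract of $K$.*

Let $E$ be uniformly convex and uniformly smooth. Put $\psi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, and let $\Pi_Cu$ be the minimizer of $\psi(\cdot,u)$ on $C$. For a maximal monotone $B\subset E\times E^*$ and $r>0$, put $Q_r^B=(J+rB)^{-1}J$.

**Lemma 3** (see [3, Section 2] and [14]). *In this setting:*

- (A) *$\psi(x,\Pi_Cu)+\psi(\Pi_Cu,u)\le\psi(x,u)$ for $x\in C$;*
- (B) *for bounded sequences, $\psi(x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$;*
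- (C) *$B^{-1}0$ is closed and convex, and $\psi(q,Q_r^Bx)\le\psi(q,x)$ for $q\in B^{-1}0$.*

In a smooth space, a retraction $Q$ of $C$ onto $F\subset C$ is sunny and nonexpansive if and only if, for every $u\in C$, the point $q=Qu$ satisfies

$$\langle u-q,J(q-q')\rangle\ge0\qquad\text{for all }q'\in F;\tag{4}$$

see [15]. Adding two such inequalities shows that at most one $q\in F$ satisfies (4). The next lemma isolates a standard argument from [7,16].

**Lemma 4.** *Let the norm of $E$ be uniformly Gâteaux differentiable. Let $F\subset C$, $u\in C$, and let $\{y_n\}\subset C$ be bounded. Suppose that*

- (i) *$\|y_n-q\|^2\le\langle u-q,J(y_n-q)\rangle+o(1)$ for each $q\in F$;*
- (ii) *for each subsequence $\{y'_n\}$, the function $z\mapsto\lim_{\mathcal U}\|y_n'-z\|$ attains its minimum over $C$ at a point of $F$.*

*Then $\{y_n\}$ converges strongly to a point $q\in F$ satisfying (4).*

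**Proof.** Take a subsequence and a minimizer $q\in F$ as in (ii). For $z_t=q+t(u-q)$ with $0<t<1$,

$$\|y_n'-q\|^2\ge\|y_n'-z_t\|^2+2t\langle u-q,J(y_n'-z_t)\rangle .$$

Thus $\lim_{\mathcal U}\langle u-q,J(y_n'-z_t)\rangle\le0$. Since $J$ is norm-to-weak* uniformly continuous on bounded sets, we may let $t\to0$. Then (i) gives $\lim_{\mathcal U}\|y_n'-q\|=0$, so a further subsequence converges to $q$. Passing to the limit in (i), written for $q'$, gives (4). As (4) determines $q$, the whole sequence converges. $\square$

## 3. Main Results

Through Theorem 5, $C$ is a nonempty closed convex subset of a Banach space $E$, and $T:C\to C$ is a $\Lambda$-Lipschitz norm-pseudocontraction. For $\lambda>0$ we write

$$G=I-T,\qquad L=2\Lambda+4,\qquad\beta=1-\frac1{5L},$$

$$M(\lambda)=\min\Big\{L,\ 1+\frac{L^2}{\lambda}\Big\},\qquad d_\lambda(u,y)=y+\lambda Gy-u.$$

Our substitute for accretivity is that all resolvents of $G$ exist and become almost nonexpansive as $\lambda\to\infty$.

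**Lemma 5.** *Let $y,y'\in C$, $\lambda>0$ and $z=y-y'+\lambda(Gy-Gy')$. Then*

$$\|y-y'\|\le M(\lambda)\|z\|,\qquad\lambda\|Gy-Gy'\|\le L\|z\|.\tag{5}$$

*For each $u\in C$, the equation $d_\lambda(u,y)=0$ has a unique solution $y=R_\lambda u$ in $C$. The mapping $R_\lambda$ is $M(\lambda)$-Lipschitz and fixes every point of $F(T)$.*

**Proof.** Put $x=y-y'$, $v=Gy-Gy'$ and $\kappa=1-2/L=(\Lambda+1)/(\Lambda+2)$. Then

$$(1-\kappa^2)\|v\|\le2(1-\kappa)(\Lambda+1)\|x\|=2\kappa\|x\|,$$

so that

$$\|x-v\|^2\le\|x\|^2+\|v\|^2\le(\|x\|+\kappa\|v\|)^2.$$

We use the identity $(1+\lambda)x=z+\lambda(x-v)$ twice. The triangle inequality gives $\|x\|\le\|z\|+\kappa\lambda\|v\|$. Since $\lambda\|v\|\le\|z\|+\|x\|$, we get $\lambda\|v\|\le L\|z\|$ and $\|x\|\le(L-1)\|z\|$. Convexity of $\|\cdot\|^2$ gives

$$(1+\lambda)\|x\|^2\le\|z\|^2+\lambda(\|x\|^2+\|v\|^2).$$

Hence $\|x\|^2\le\|z\|^2+\lambda\|v\|^2\le(1+L^2/\lambda)\|z\|^2$. This proves (5), and with it everything except existence.

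For $\lambda\le1/(2L)$, the mapping $y\mapsto(u+\lambda Ty)/(1+\lambda)$ is a strict contraction of $C$, so $R_\lambda$ exists. If $R_\lambda$ exists, then $y\mapsto R_\lambda(\beta u+(1-\beta)y)$ is a $\frac15$-contraction of $C$, and its fixed point solves $d_{\lambda/\beta}(u,y)=0$. Every $\lambda>0$ is reached in finitely many such steps. $\square$

For $u\in C$, put

$$D=\min\{\operatorname{diam}C,\ L\operatorname{dist}(u,F(T))\}.$$

This is finite exactly when $C$ is bounded or $F(T)\ne\emptyset$. Since $Tu,R_\lambda u\in C$, and by (5) with $y=R_\lambda u$ and $y'\in F(T)$, we have

$$\|Gu\|\le D,\qquad\|u-R_\lambda u\|\le D\quad(\lambda>0).\tag{6}$$

The next lemma is an inexact form of the continuation step above.

**Lemma 6.** *Let $0<\theta<1$, $\mu=\lambda/\theta$, $u,y,y'\in C$ and $w=\theta u+(1-\theta)y$. If $\|d_\lambda(w,y')\|\le\varepsilon\|d_\lambda(w,y)\|$, then*

$$\|d_\mu(u,y')\|\le\big[\varepsilon+(1-\theta)(1+\varepsilon)M(\lambda)\big]\,\|d_\mu(u,y)\|.$$

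**Proof.** Direct calculation gives

$$d_\lambda(w,y)=\theta d_\mu(u,y),\qquad\theta d_\mu(u,y')=d_\lambda(w,y')+(1-\theta)(y-y').$$

By (5),

$$\|y-y'\|\le M(\lambda)\|d_\lambda(w,y)-d_\lambda(w,y')\|\le M(\lambda)(1+\varepsilon)\theta\|d_\mu(u,y)\|.$$

The assertion follows. $\square$

We now define the iteration. Let $\lambda_k=\beta^{-k}/(2L)$, and let $s$ be the least integer with $\beta^s\le1/(4L^3)$. For $k\ge1$, set

$$(j,\ell,m)=\begin{cases}(k-1,\ 2,\ 1),&k\le s+1,\\[2pt]\big(\lceil(k+s)/2\rceil,\ k+3,\ \lceil3\beta^{\,j-k}\rceil\big),&k\ge s+2,\end{cases}\qquad\theta=\beta^{\,k-j}.$$

In both cases $j<k$ and $\lambda_k=\lambda_j/\theta$. We define mappings $H_k:C\times C\to C$ recursively, writing $H^\ell(w,y)$ for the result of applying $H(w,\cdot)$ to $y$ a total of $\ell$ times:

$$\begin{cases}H_0(u,y)=\dfrac{u+\lambda_0Ty}{1+\lambda_0},\\[8pt]H_k(u,y)=y_m,\quad\text{where } y_0=y\ \text{ and }\ y_{i+1}=H_j^\ell\big(\theta u+(1-\theta)y_i,\ y_i\big).\end{cases}\tag{7}$$

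For a fixed $u\in C$, put

$$b_k=H_k^k(u,u),\qquad k\ge1.\tag{8}$$

Only values of $T$ and convex combinations occur, and all coefficients depend on $\Lambda$ alone.

**Theorem 1.** *Let $E$ be any Banach space and let $T:C\to C$ be a $\Lambda$-Lipschitz norm-pseudocontraction. Suppose that $C$ is bounded or $F(T)\ne\emptyset$. Then $\|b_k-R_{\lambda_k}u\|\to0$. If $b_k$ is the last term of (8) completed within $N\ge16$ evaluations of $T$, then*

$$\|b_k-Tb_k\|\le\frac DN\exp\big(\gamma(\log\log N)^2\big),\tag{9}$$

*where $\gamma$ depends only on $\Lambda$.*

**Proof.** We first show by induction that, for all $u,y\in C$,

$$\|d_{\lambda_k}(u,H_k(u,y))\|\le\tfrac12\|d_{\lambda_k}(u,y)\|.\tag{10}$$

For $y'=H_0(u,y)$ we have $d_{\lambda_0}(u,y)=(1+\lambda_0)(y-y')$ and $d_{\lambda_0}(u,y')=\lambda_0(Ty-Ty')$. Since $\lambda_0\Lambda\le1/2$, (10) holds for $k=0$. For $k\ge1$, the induction hypothesis allows us to apply Lemma 6 to each step of (7), with $\lambda=\lambda_j$ and $\varepsilon=2^{-\ell}$.

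**Case 1.** Let $k\le s+1$. The factor in Lemma 6 is at most $\frac14+\frac1{5L}\cdot\frac54\cdot L=\frac12$.

**Case 2.** Let $k\ge s+2$. Since $2j-k\ge s$,

$$L^2/\lambda_j=2L^3\beta^{\,2j-k}\theta\le\theta/2.$$

Hence $(1-\theta)M(\lambda_j)\le1-\theta/2$. Also $\varepsilon=2^{-k-3}\le\theta/8$, because $\beta>1/2$. The factor is therefore at most $1-\theta/4$, and $(1-\theta/4)^m\le e^{-3/4}<1/2$. This proves (10).

Since $d_{\lambda_k}(u,u)=\lambda_kGu$, it follows from (5), (6) and (10) that

$$\|d_{\lambda_k}(u,b_k)\|\le\frac{(2\beta)^{-k}D}{2L},\qquad\|b_k-R_{\lambda_k}u\|\le\frac{(2\beta)^{-k}D}{2}\to0.$$

Consequently $\lambda_k\|Gb_k\|\le\|d_{\lambda_k}(u,b_k)\|+\|u-b_k\|\le2D$, that is,

$$\|b_k-Tb_k\|\le4LD\beta^k.\tag{11}$$

It remains to count evaluations. Let $H_k$ use $\nu_k$ of them, and put $a_k=\beta^k\nu_k$. Then $a_0=1$ and $a_k=m\ell\theta\,a_j\ge1$. For $k\le s+1$ we have $a_k\le2^{s+1}$. For $k\ge s+2$ we have $a_k\le4(k+3)a_j$ and $j-s=\lceil(k-s)/2\rceil$. Therefore

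$$a_k\le2^{s+1}(4k+12)^{\lceil\log_2k\rceil}.$$

The cost $N_k=\sum_{i\le k}i\nu_i$ of computing $b_1,\dots,b_k$ thus satisfies

$$\beta^{-k}\le N_k\le\beta^{-k}\exp\big(\gamma_1\log^2(k+1)\big),$$

with $\gamma_1$ depending only on $\Lambda$. If $N_k\le N<N_{k+1}$, then $k\le\log N/\log(1/\beta)$ and $\beta^{k+1}\le N^{-1}\exp(\gamma_1\log^2(k+2))$. Substitution in (11) gives (9). $\square$

We next pass from approximate to exact fixed points. The use of iterated ultrapowers and a shift follows Wiśnicki's treatment of asymptotically nonexpansive mappings [17]. Here the resolvents take the place of the iterates of $T$.

**Theorem 2.** *Under the hypotheses of Theorem 1, there exist a Banach space $X\supset E$ finitely representable in $E$, a closed convex set $K$ with $C\subset K\subset X$, and a nonexpansive mapping $S:K\to K$ such that*

$$F(S)=F(T).$$

*If $C$ is bounded, so is $K$.*

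**Proof.** Consider the bounded $E$-valued functions $g(n_1,n_2,\dots)$ of positive integer variables which depend on only finitely many of them. If $g$ depends on the first $k$ variables, put

$$|g|=\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}\|g(n_1,\dots,n_k)\|.$$

Let $X$ be the completion of the quotient by the null space of this seminorm. It is the closure of an increasing union of ultrapowers of $E$, so it is finitely representable in $E$. Identify $E$ with the constant functions, and let $K$ be the closure of the $C$-valued functions.

Pointwise composition with $T$, $G$ and $R_n$ defines Lipschitz mappings $\hat T$, $\hat G$ and $\hat R_n$ on $K$, with the same constants. The shift

$$(\sigma g)(n_1,n_2,\dots)=g(n_2,n_3,\dots)$$

extends to a linear isometry of $X$ which maps $K$ into $K$ and commutes with $\hat G$. We claim that

$$f\in K,\quad\sigma f=f\quad\Longrightarrow\quad f\in C.\tag{12}$$

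Choose a $C$-valued $g$, depending on the first $k$ variables, with $|f-g|<\varepsilon$. Then

$$2\varepsilon>|g-\sigma^kg|=\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}\big|g(n_1,\dots,n_k)-g\big|,$$

where $g(n_1,\dots,n_k)$ is regarded as a constant function. So some point of $C$ is within $3\varepsilon$ of $f$. As $C$ is complete, (12) follows. Up to this point we have not used $D<\infty$.

For $C$-valued $g$, define

$$(Sg)(n_1,n_2,\dots)=R_{n_1}\big(g(n_2,n_3,\dots)\big).$$

This function is bounded, by Lemma 5 and (6). Moreover,

$$|Sg-Sg'|=\lim_{n,\mathcal U}|\hat R_ng-\hat R_ng'|\le\lim_{n\to\infty}M(n)\,|g-g'|=|g-g'|.$$

Thus $S$ extends to a nonexpansive self-mapping of $K$. Pointwise, $G(Sg)=(\sigma g-Sg)/n_1$. Hence, by continuity,

$$\hat GSf=0\qquad(f\in K).\tag{13}$$

By the definitions and (5),

$$|Sg-\sigma g|=\lim_{n,\mathcal U}|\hat R_ng-g|,\qquad|\hat R_ng-g|\le Ln\,|\hat Gg|.$$

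Both relations extend to $K$, since the $\hat R_n$ are uniformly Lipschitz. Therefore

$$f\in K,\quad\hat Gf=0\quad\Longrightarrow\quad Sf=\sigma f.\tag{14}$$

If $Sf=f$, then $\hat Gf=0$ by (13), $\sigma f=f$ by (14), and $f\in C$ by (12). So $f\in F(T)$. Conversely, a point of $F(T)$ is fixed by every $R_n$, and hence by $S$. $\square$

**Theorem 3.** *Let $E$ be superreflexive and let $T:C\to C$ be a Lipschitz norm-pseudocontraction. Suppose that $C$ is bounded or $F(T)\ne\emptyset$. Then:*

- (a) *$F(T)$ is nonempty and is a nonexpansive retract of $C$;*
- (b) *if $\{y_n\}\subset C$ is bounded and $y_n-Ty_n\to0$, then $z\mapsto\lim_{\mathcal U}\|y_n-z\|$ attains its minimum over $C$ at a point of $F(T)$.*

**Proof.** The space $X$ of Theorem 2 is reflexive. By Lemmas 1 and 2, $F(S)=F(T)$ is a nonempty nonexpansive retract of $K$. Restricting the retraction to $C$ proves (a).

For (b), let $f(n_1,n_2,\dots)=y_{n_1}$. Then $\hat Gf=0$, so (14) gives $S^if=\sigma^if$ for all $i$. In particular this orbit is bounded. The function

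$$\Psi(g)=\limsup_{i\to\infty}|g-S^if|$$

is convex, continuous and coercive on $K$, and $\Psi(Sg)\le\Psi(g)$. Its minimizers form a nonempty bounded closed convex $S$-invariant set. By Lemma 1 this set contains a point of $F(S)=F(T)$. Finally, $\Psi(z)=\lim_{\mathcal U}\|y_n-z\|$ for $z\in C$. $\square$

**Theorem 4.** *Let $E$ be uniformly smooth or, more generally, superreflexive with a uniformly Gâteaux differentiable norm. Let $T:C\to C$ be a Lipschitz norm-pseudocontraction, and suppose that $C$ is bounded or $F(T)\ne\emptyset$. Then there is a sunny nonexpansive retraction $Q$ of $C$ onto $F(T)$, and for every $u\in C$ the sequence (8) converges strongly to $Qu$. Also, $R_\lambda u\to Qu$ as $\lambda\to\infty$.*

**Proof.** Let $\mu_n\to\infty$ and $y_n=R_{\mu_n}u$. By (6), $\{y_n\}$ is bounded and $v_n:=Gy_n=(u-y_n)/\mu_n\to0$. For $q\in F(T)$, the subdifferential inequality and (3) give

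$$\|y_n-q\|^2-2\langle v_n,J(y_n-q)\rangle\le\|Ty_n-q\|^2\le\|y_n-q\|^2+\|v_n\|^2.$$

Thus $\langle u-y_n,J(y_n-q)\rangle\ge-D^2/(2\mu_n)$, or equivalently

$$\|y_n-q\|^2\le\langle u-q,J(y_n-q)\rangle+\frac{D^2}{2\mu_n}.$$

This is condition (i) of Lemma 4, and Theorem 3(b) supplies condition (ii). Hence $y_n$ converges to the unique point $Qu\in F(T)$ satisfying (4). It follows from (4) that $Q$ is a sunny nonexpansive retraction. Theorem 1 now gives $b_k\to Qu$. $\square$

**Theorem 5.** *Let $E$ be uniformly convex and let $T:C\to C$ be a Lipschitz norm-pseudocontraction. Then $F(T)$ is closed and convex, and $I-T$ is demiclosed at zero.*

**Proof.** Closedness follows from continuity. Let $q,q'\in F(T)$ and $w=(q+q')/2$. The distances from $R_\lambda w$ to $q$ and to $q'$ are at most $M(\lambda)\|q-q'\|/2$. Uniform convexity gives $R_\lambda w\to w$ as $\lambda\to\infty$. Since $GR_\lambda w=(w-R_\lambda w)/\lambda\to0$, we get $Gw=0$. So $F(T)$ is convex.

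Now let $y_n\rightharpoonup y$ and $Gy_n\to0$. Take $X$, $K$, $\sigma$ and $\hat T$ from the proof of Theorem 2, and put $f(n_1,n_2,\dots)=y_{n_1}$. The space $X$ is uniformly convex, and $\hat T$ is a Lipschitz norm-pseudocontraction of $K$. By the first paragraph, $F(\hat T)$ is closed and convex. It contains every $\sigma^if$.

By the mean ergodic theorem, the Cesàro means of $\{\sigma^if\}$ converge to a $\sigma$-invariant point $q\in F(\hat T)$. By (12), $q\in F(T)$. Each $\phi\in E^*$ extends, by taking iterated limits, to a bounded functional on $X$ whose value at every $\sigma^if$ is $\phi(y)$. Hence $\phi(q)=\phi(y)$ for all $\phi$, and $y=q$. $\square$

The following example shows that these results are not instances of the accretive theory.

**Example 1.** *Let $2<p<\infty$ and $0<\tau<1$. There is a linear $\tau$-strict pseudocontraction on $\ell_p$ for which no resolvent $R_\lambda$ and no average $(1-\alpha)I+\alpha T$ with $0<\alpha\le1$ is nonexpansive.*

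For small $\varepsilon>0$, put $\delta=\varepsilon^{(p+2)/2}$, so that $\varepsilon^p=o(\delta)$ and $\delta=o(\varepsilon^2)$. On $\ell_p^2$ define

$$G(a,b)=(\delta a-2\delta t/\varepsilon,\ t),\qquad t=\varepsilon a+b.$$

Then $T(a,b)=a(1-\delta,-\varepsilon)+t(2\delta/\varepsilon,0)$. By the Cauchy–Schwarz inequality,

$$\|T(a,b)\|^2\le\Big(\|(1-\delta,\varepsilon)\|^2+\frac{4\delta^2}{\tau\varepsilon^2}\Big)(a^2+\tau t^2).$$

The first factor is $1-2\delta+o(\delta)$, so (3) holds for small $\varepsilon$. On the other hand, $G(1,0)=(-\delta,\varepsilon)$. Hence $\|(I-\alpha G)(1,0)\|>1$ and, for fixed $\lambda$ and small $\varepsilon$,

$$\|(I+\lambda G)(1,0)\|^p=1-p\lambda\delta+o(\delta)<1.$$

Take the $\ell_p$-sum of these mappings along a sequence $\varepsilon\to0$. Inequality (3) is preserved, by the triangle inequality in $\ell_{p/2}$.

**Remark 1.**

- (a) Theorem 4 extends Reich's theorem for nonexpansive mappings [7], and Theorem 3 extends the Hilbert space existence theorem of [5]. Example 1 shows that our class is not covered by [8,9] or by the enriched nonexpansive mappings of [6].
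- (b) The exponent in (9) cannot be improved. For nonexpansive mappings of a Hilbert space, every deterministic method has worst-case residual of order at least $1/N$ [18].
- (c) In Hilbert spaces, the good behavior of resolvents with large parameter is known for cohypomonotone operators, and is combined with inexact inner iterations in [19]. Nested continuation for monotone Lipschitz equations goes back to Gaponenko [20]. Diakonikolas [21] treats a different class of expansive mappings in normed spaces, in which expansion is controlled by the individual residuals rather than by their difference.

We now turn to the one-point condition (1). A *deterministic method* is any rule which chooses $y_0$ and then chooses each $y_n$ from the values $Ty_0,\dots,Ty_{n-1}$. As in [3], the mappings are not assumed continuous.

**Theorem 6.**

- (a) *Let $E$ be a Banach space, $0\le\tau<c=c(E)$, and let $T:E\to E$ be a $\tau$-quasi-strict pseudocontraction. With $\alpha=(c-\tau)/(2c)$, the iteration $y_{n+1}=(1-\alpha)y_n+\alpha Ty_n$ satisfies*
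$$\min_{n<N}\|y_n-Ty_n\|\le\frac{2\operatorname{dist}(y_0,F(T))}{(c-\tau)\sqrt N}.$$
- (b) *Let $E=L_p[0,1]$ with $1<p<\infty$, or $E=L_2([0,1];Y)$ for a nonzero Banach space $Y$. Let $c(E)<\tau<1$. Then there is $\eta>0$ with the following property. For every deterministic method and every $N$, there is a $\tau$-quasi-strict pseudocontraction $T:E\to E$ such that $I-T$ is demiclosed at zero, $F(T)$ consists of one unit vector, and $\|y_n-Ty_n\|\ge\eta$ for all $n\le N$.*

*Here $c(L_p)=p-1$ for $p\le2$, $c(L_p)=0$ for $p>2$, and $c(L_2([0,1];Y))=c(Y)$.*

**Proof.** (a) For $x,v\in E$, the function $t\mapsto\|x+tv\|^2-ct^2\|v\|^2$ is continuous and midpoint convex, hence convex. For $q\in F(T)$, this and (1) give

$$\begin{aligned}\|y_{n+1}-q\|^2&\le(1-\alpha)\|y_n-q\|^2+\alpha\|Ty_n-q\|^2-c\alpha(1-\alpha)\|y_n-Ty_n\|^2\\&\le\|y_n-q\|^2-\frac{(c-\tau)^2}{4c}\|y_n-Ty_n\|^2.\end{aligned}$$

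Sum over $n<N$ and use $c\le1$.

(b) Let $\varrho_k$ denote the Rademacher functions. We find $h\ne0$, unit vectors $r_k$ and $0<\rho<1$ such that, for all large $k$,

$$\|h\pm r_k\|^2\le\rho^2+\tau\|h\|^2.\tag{15}$$

For $E=L_2([0,1];Y)$, integration and the use of constant functions show that $c(E)=c(Y)$. Since $c(Y)<\tau<1$, there are $x,y\in Y$ with $\|x\|=1$ and

$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)<1+\tau\|y\|^2.$$

Take $r_k=\varrho_kx$ and let $h$ be the constant function $y$.

For $E=L_p$, take $r_k=\varrho_k$ and $h=\varepsilon\mathbf 1_{[0,a]}$, where $0<\varepsilon\le1$ and $a=2^{-i}$. For $k>i$,

$$\|h\pm r_k\|^p=1-a+a\,\frac{(1+\varepsilon)^p+(1-\varepsilon)^p}{2},\qquad\|h\|^2=\varepsilon^2a^{2/p}.$$

If $a=1$ and $\varepsilon\to0$, the ratio $(\|h\pm r_k\|^2-1)/\|h\|^2$ tends to $p-1$. If $p>2$, $\varepsilon=1$ and $a\to0$, it tends to $0$, which also shows that $c(L_p)=0$. Thus (15) can be arranged in every case.

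In both spaces, $r_k$ has a norming functional $\phi_k$ given by integration against $\varrho_k$ (composed, in the vector-valued case, with a norming functional of $x$). These functionals tend to zero pointwise. Hence

$$\liminf_{k\to\infty}\|y-r_k\|\ge1\qquad(y\in E).\tag{16}$$

Let $T_0y$ be whichever of $h,-h$ is farther from $y$, choosing $h$ in a tie. Then $\|y-T_0y\|\ge\|h\|$. For large $k$, define

$$T_ky=\begin{cases}r_k,&\|y-r_k\|<\rho,\\T_0y,&\|y-r_k\|\ge\rho.\end{cases}$$

Its only fixed point is $r_k$, and (15) implies (1). If $z_n-T_kz_n\to0$, then eventually $T_kz_n=r_k$, so $z_n\to r_k$. Thus $I-T_k$ is demiclosed at zero.

Run the method with the answers $T_0y_n$. By (16), there is a large $k$ such that $T_ky_n=T_0y_n$ for all $n\le N$. The method produces the same points for $T_k$, and the assertion holds with $\eta=\|h\|$. $\square$

**Remark 2.** The constant $1/\sqrt2$ in [3, Theorem 1] cannot be increased. Let $Y$ be a non-Euclidean plane whose norm is $C^2$-close to the Euclidean norm on the unit circle. Then $E=L_2([0,1];Y)$ is 2-uniformly convex and 2-uniformly smooth, its smoothness constant is as close to $1/\sqrt2$ as we wish, and $c(E)<1$. For $c(E)<\tau<1$, apply the algorithm of [3] to $T_k$ with $A=I$, $B=0$ and $u=b_1=0$. All its iterates are multiples of $h$. Since $\phi_k(h)=0$, they remain at distance at least $1$ from the only solution $r_k$.

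## 4. Some Applications

**(I) Generalized split feasibility problem**

Theorem 5 permits a treatment of (GSFP) with no smoothness constant and no separate demiclosedness hypothesis. We use convex hulls of approximate fixed points, an idea of Matsushita and Takahashi [22]. Unlike (8), this procedure needs more than finitely many values of $T$ at each step.

**Theorem 7.** *Let $E_1$ be uniformly convex and uniformly smooth, and let $E_2$ be uniformly convex. Let $A:E_1\to E_2$ be bounded and linear, $B\subset E_1\times E_1^*$ maximal monotone, and $T:E_2\to E_2$ a Lipschitz norm-pseudocontraction. Suppose that $\Omega=\{x\in B^{-1}0:Ax\in F(T)\}$ is nonempty. Then $\Omega$ is closed and convex. Fix $u\in E_1$, $r>0$ and a bounded closed convex set $C_1$ containing $\Pi_\Omega u$. Define*

$$\begin{cases}x_n=\Pi_{C_n}u,\qquad e_n=Q_r^Bx_n,\\[2pt]C_{n+1}=\overline{\operatorname{co}}\,\{x\in C_n:\ \psi(x,e_n)\le\psi(x,x_n),\ \|(I-T)Ax\|\le1/n\}.\end{cases}$$

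*Then $\{x_n\}$ converges strongly to $\Pi_\Omega u$.*

**Proof.** By Theorem 5 and Lemma 3(C), $\Omega$ is closed and convex, and $b^*=\Pi_\Omega u$ lies in every $C_n$. So $\psi(x_n,u)$ is nondecreasing and bounded by $\psi(b^*,u)$. For $m\ge n$, Lemma 3(A) gives

$$\psi(x_m,x_n)\le\psi(x_m,u)-\psi(x_n,u).$$

By Lemma 3(B), $\{x_n\}$ is Cauchy. Its limit $b$ lies in every $C_n$ and satisfies $\psi(b,u)\le\psi(b^*,u)$. It suffices to show that $b\in\Omega$.

The first constraint defining $C_{n+1}$ is affine in $x$. Therefore $\psi(b,e_n)\le\psi(b,x_n)\to0$, and $e_n\to b$. Since $(Jx_n-Je_n)/r\in Be_n$ and the graph of $B$ is closed, $0\in Bb$.

Suppose that $Ab\notin F(T)$. Choose $\phi\in E_2^*$ with $\phi(Ab)>\sup_{F(T)}\phi$. Since $b\in C_{n+1}$, there is $z_n\in C_1$ with

$$\|(I-T)Az_n\|\le1/n,\qquad\phi(Az_n)>\phi(Ab)-1/n.$$

A subsequence of $\{Az_n\}$ converges weakly, and its limit lies in $F(T)$ by Theorem 5. This contradicts the choice of $\phi$. $\square$

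**(II) Common fixed point problem**

Several mappings can be treated together by averaging their resolvents.

**Theorem 8.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth space. Let $T_1,\dots,T_m:C\to C$ be $\Lambda$-Lipschitz norm-pseudocontractions with resolvents $R^i_\lambda$, and suppose that $F=\bigcap_iF(T_i)\ne\emptyset$. Put $L=2\Lambda+4$. For $u\in C$ and $n\ge2$, the equation*

$$y_n=\frac1n\,u+\Big(1-\frac1n\Big)U_ny_n,\qquad U_n=\frac1m\sum_{i=1}^mR^i_{L^2n^2},$$

*has a unique solution in $C$. The sequence $\{y_n\}$ converges strongly to $Qu$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $F$.*

**Proof.** By Lemma 5, $U_n$ is $(1+n^{-2})$-Lipschitz. So the right-hand side is a contraction with constant at most $1-n^{-1}+n^{-2}\le1-1/(2n)$. For $q\in F$ it follows that $\|y_n-q\|\le2\|u-q\|$ and

$$(1-n^{-1})\|y_n-q\|^2\le\langle u-q,J(y_n-q)\rangle.$$

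This gives condition (i) of Lemma 4, and also $y_n-U_ny_n\to0$.

Put $w_n^i=R^i_{L^2n^2}y_n$. Each $w_n^i-q$ has norm at most $\|y_n-q\|+o(1)$, and the mean of these vectors is $y_n-q+o(1)$. Uniform convexity gives $w_n^i-y_n\to0$. Since $(I-T_i)w_n^i=(y_n-w_n^i)/(L^2n^2)$, we obtain $y_n-T_iy_n\to0$ for each $i$.

For any subsequence, the function in condition (ii) of Lemma 4 has a unique minimizer on $C$, by uniform convexity. By Theorem 3(b), this minimizer is fixed by every $T_i$. Lemma 4 and (4) complete the proof. $\square$

In particular, when $C=E$, one of the $T_i$ may be the resolvent of an $m$-accretive operator. This covers the accretive counterpart of (GSFP) with $A=I$.

## 5. Conclusions

For Lipschitz self-mappings of closed convex sets, the Browder–Petryshyn inequality with $\tau\le1$ needs no smoothness constant. If the domain is bounded or a fixed point exists, it gives the optimal residual exponent in every Banach space, fixed points in every superreflexive space, and strong convergence in every uniformly smooth space. For the one-point inequality, Theorem 6 shows that $c(E)$ is the threshold for guaranteed rates in $L_p$ and in $L_2([0,1];Y)$.

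Three questions remain open here: whether Theorem 3 holds in all reflexive spaces, whether the factor $N^{o(1)}$ in (9) can be removed, and what happens in Theorem 6 when $\tau=c(E)>0$.
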